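\documentclass{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}
\def\DBS{\operatorname{DBSCAN}}
\def\HDBS{\operatorname{HDBSCAN}}
\def\core{\operatorname{core}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title[Nearest neighbours and clusterings in three dimensions]{Nearest neighbours and density based clusterings in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Exact density based clustering rests on nearest neighbour searches. For $n$ points in $\R^3$, the known data structures of near-linear size need about $\sqrt n$ time per search.

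We prove that, for every $\delta>0$, exact nearest neighbours among $n$ arbitrary points of $\R^3$ can be found deterministically in $O(n^\delta)$ time, with $O(n^{1+\delta})$ space and $O(n^\delta)$ amortised time per insertion or deletion. The same bounds hold for halfspace emptiness in $\R^4$. It follows that the exact $\HDBS^*$ hierarchy of a changing subset of $\R^3$, with density parameter $k$, can be maintained in $O(k^2n^\delta)$ amortised time per update.

The underlying combinatorial theorem also shows that a convex $4$-polytope with $N$ vertices and facets has $O(N^{1+\delta})$ faces.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a set of $n$ points in Euclidean space. The algorithm $\DBS^*$ groups together those points of $X$ that have at least $k$ neighbours within a given distance, and $\HDBS^*$ follows these groups through all distances \cite{Ester96,Campello13}. Both spend most of their time looking for the points of a set that are nearest to a given point. Garcia-Pulido and Samardzhiev \cite{GS22} identify these searches as the obstacle to clustering very large datasets exactly. They use Euclidean geometry to confine each search to a subset of $X$, whose size depends on the data. It is natural to ask how far a search can be confined in the worst case.

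In the plane this is well understood. Nearest neighbours can be found in polylogarithmic time with near-linear space, even under insertions and deletions \cite{Chan10}, and for constant $k$ the $\HDBS^*$ hierarchy takes $O(n\log n)$ expected time \cite{BGR17}. In $\R^3$ the Voronoi diagram can have quadratic size. The known structures need either about $n^2$ space for logarithmic search time \cite{Clarkson88}, or about $\sqrt n$ search time with near-linear space \cite{Matousek92b}. The best compromise costs about $n^{1/3}$ per search or update \cite{AM95}. Through \cite{Eppstein95,HLT01}, this is also the best known cost of updating a Euclidean minimum spanning tree, which is the case $k=1$ of the $\HDBS^*$ hierarchy. These exponents come from halfspace emptiness in $\R^4$, and they have stood since the early 1990s.

The closest earlier result is due to Cheng, Mo and Ding \cite{CMD26}. They compute the Euclidean minimum spanning tree of a fixed subset of $\R^3$ in $O(n\log^{25}n)$ expected time, and its $\DBS$ clusters for constant $k$ in near-linear expected time. Their method compares all red--blue distances with a single threshold and is designed to avoid individual searches. It leaves the cost of those searches, and of updates, unchanged.

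In this article we remove the barrier for the searches themselves. For every $\delta>0$ we construct a deterministic data structure of size $O(n^{1+\delta})$ that minimises a linear function over $n$ points of $\R^4$ in $O(n^\delta)$ time, and admits insertions and deletions in $O(n^\delta)$ amortised time (see Theorem~\ref{thm:search}). This solves halfspace emptiness in $\R^4$ and nearest neighbour searching in $\R^3$ within the same bounds. The coordinates are arbitrary real numbers, with no assumption on precision, spread or general position. The bounds are optimal up to the factor $n^\delta$. An analogue in $\R^5$ is not expected, since halfspace emptiness there contains Hopcroft's problem and needs $\Omega(n^{4/3})$ time for $n$ queries in a restricted model \cite{Erickson96}.

We then use this structure to reconstruct the exact $\HDBS^*$ hierarchy of $X\subset\R^3$ after each insertion or deletion in $O(k^2n^\delta)$ amortised time (see Theorem~\ref{thm:hdbscan}). In particular, the Euclidean minimum spanning tree can be updated in $O(n^\delta)$ amortised time.

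The main step is a statement about points and halfspaces in $\R^4$: a subgraph of their incidence graph whose short paths are all induced has an almost linear number of edges (see Theorem~\ref{thm:sparse}). We show that a counterexample could be projected to the plane so that both the points and the halfspaces are locally in convex position, and that one ordered path then cannot occur. This last step was suggested by the five-pair lemma of \cite{CMD26}, a metric obstruction for nearly equal distances in $\R^3$. Section~\ref{sec:search} turns the bound into a family of small, slightly overlapping subsets, a few of which suffice for any given search.

As a further example, in Section~\ref{sec:polytopes} we bound the number of faces of a convex $4$-polytope in terms of its vertices and facets.

\section{\texorpdfstring{$\DBS^*$}{DBSCAN*} and \texorpdfstring{$\HDBS^*$}{HDBSCAN*}}

For a weighted graph $G$ and $\epsilon\geq0$, let $G_\epsilon$ be the spanning subgraph formed by the edges of weight at most $\epsilon$. Let $X\subset\R^3$ be finite and let $1\leq k<|X|$.

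\begin{defn}
For $p\in X$, let $\core_k(p)$ be the $k$-th smallest of the distances from $p$ to the other points of $X$. For $p\neq q$ put
\[
\rho(p,q)=\max\{\core_k(p),\core_k(q),|p-q|\},
\]
and let $G(X,\rho)$ be the complete graph on $X$ with weights $\rho$.
\end{defn}

Two distinct points share a $\DBS^*$ cluster at scale $\epsilon$ exactly when they are connected in $G(X,\rho)_\epsilon$. The \emph{$\HDBS^*$ hierarchy} consists of the components of these graphs for all $\epsilon$, and it is represented by any minimum spanning tree of $G(X,\rho)$ \cite{Campello13}. For $k=1$ the weight $\rho$ is the Euclidean distance.

Running times refer to the real RAM, and all our algorithms are deterministic. For a set that changes, $n$ is an upper bound on its size. Implied constants may depend on $\delta$ but not on $k$.

\section{Combinatorial constructions on thick graphs}\label{sec:thick}

In this section we collect some ways of simplifying a graph whose average degree is polynomially large. Here and in Section~\ref{sec:geometry}, graphs are finite, simple and bipartite, and isolated vertices are discarded. The two classes are called \emph{rows} and \emph{columns}. We write $v(H)$ and $e(H)$ for the numbers of vertices and edges of $H$.

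\begin{defn}
A sequence of graphs $H$ is \emph{thick} if $e(H)\to\infty$ and $e(H)/v(H)\geq e(H)^c$ for some constant $c>0$.

To \emph{split} a vertex is to replace it by several copies and distribute its edges among them. The copies inherit all data attached to the vertex. A \emph{refinement} of $H$ is obtained by deleting edges and splitting vertices, and we regard its edges as edges of $H$.
\end{defn}

We suppress the index of the sequence, speak of a thick graph, and pass to subsequences freely. The phrase ``we may assume'' means that the property holds in some thick refinement. Every statement in this section also holds with rows and columns exchanged.

\subsection{Refining a thick graph}

\begin{obs}\label{obs:refine}
Let $H$ be thick.
\begin{enumerate}
\item If the edges are labelled so that each vertex meets $(\log e(H))^{O(1)}$ labels, we may assume that all edges have the same label.
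\item Splitting each vertex $u$ into $O(\sqrt{\deg u})$ copies leaves a thick graph.
\item Let $f,g$ be real functions on the columns that are injective on the neighbourhood of each row. We may assume that $g$ increases with $f$ on every such neighbourhood, or decreases with $f$ on every one.
\end{enumerate}
\end{obs}

\begin{proof}
In (1), the label classes have $v(H)(\log e(H))^{O(1)}$ vertices in total. So one of them retains the ratio $e/v$ up to a polylogarithmic factor. In (2), the Cauchy--Schwarz inequality bounds the number of copies by $O(\sqrt{v(H)e(H)})$. For (3), repeated use of the Erd\H{o}s--Szekeres theorem divides any sequence of length $d$ into $O(\sqrt d)$ monotone subsequences. Split the rows accordingly and apply (2) and (1).
\end{proof}

\begin{lem}\label{lem:trim}
Let $H$ be thick, and let $f$ be a real function on the columns that is injective on the neighbourhood of each row. There are a thick subgraph $H'$ and numbers $\alpha<\beta$ such that $\alpha<f<\beta$ on all columns of $H'$, while every row of $H'$ has a neighbour in $H$ with $f<\alpha$ and one with $f>\beta$.
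\end{lem}

\begin{proof}
Rank the values of $f$. For each row, delete the edges to its first and last neighbours, and partition the ranks strictly between these two into $O(\log v(H))$ dyadic intervals. Label each remaining edge of the row by the interval that contains its column. Every vertex meets $O(\log v(H))$ labels, so one label $J$ gives a thick subgraph. Choose $\alpha$ just below, and $\beta$ just above, the values with rank in $J$.
\end{proof}

We call this \emph{trimming} the columns by $f$, and we call $(\alpha,\beta)$ the \emph{window}.

\subsection{Finding ordered paths}

The next statement is a weak form, for paths, of a conjecture of Pach and Tardos \cite{PT06}; see \cite{KTTW19} for a large class of ordered forests. We make no claim of priority for it, and we give a complete proof.

\begin{prop}\label{prop:path}
Let $\Pi$ be a fixed path whose rows and whose columns are linearly ordered. If $H$ is thick and its rows and columns are linearly ordered, then $H$ eventually contains a copy of $\Pi$ that respects both orders.
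\end{prop}

\begin{proof}
Let $\Pi$ have $s$ vertices. Put $N=v(H)$ and fix $c>0$ with $e(H)\geq N^{1+c}$. Fix an integer $T\geq\max\{(2s)^{4/c},32/c\}$ and put $h=\lceil\log_TN\rceil$. Encode the rows, and also the columns, in increasing order by strings of $h$ digits in base $T$. Probabilities refer to a uniformly random edge.

For $0\leq i\leq h$, an \emph{$i$-cell} consists of all edges with a given column whose rows begin with $i$ given digits. For $i<h$, the next digit divides an $i$-cell into \emph{children}. A child is \emph{large} if it holds at least a fraction $T^{-2}$ of the cell. If the $i$-cell of an edge has at least $s$ large children, let $\tau_i$ be the set of the $s$ smallest digits of large children. Otherwise let $\tau_i=\emptyset$. Exchanging rows and columns, define \emph{dual cells} and sets $\tau'_j$.

We first show that $\tau_i$ is often non-empty. Call $i$ \emph{tame} for an edge if $\tau_i=\emptyset$ and the edge lies in a large child of its $i$-cell. Revealing the row digit by digit, we see that each column has at most
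\[
2^hs^hT^{ch/2}\leq (TN)^{3c/4}
\]
edges with at most $ch/2$ levels that are not tame. These are $o(e(H))$ edges in total. At each level, an edge lies in a child that is not large with probability at most $1/T$. By Markov's inequality, this happens at more than $ch/4$ levels with probability at most $1/8$. Hence, with probability at least $3/4$, we have $\tau_i\neq\emptyset$ for at least $ch/4$ values of $i$. The same holds for $\tau'_j$. So the average of
\[
\pi_{ij}=\PP(\tau_i\neq\emptyset,\ \tau'_j\neq\emptyset)
\]
over $0\leq i,j<h$ is at least $c^2/32$.

For an event $F$, let $\Delta_i(F)$ be the mean absolute difference between the conditional probabilities of $F$ given the $(i+1)$-cell and given the $i$-cell. Martingale increments are orthogonal, so $\sum_i\Delta_i(F)^2\leq1$. Define $\Delta'_j$ in the same way from the dual cells, and put
\[
\theta_{ij}=\sum_{S}\bigl(\Delta_i(\tau'_j=S)+\Delta'_j(\tau_i=S)\bigr),
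\]
where $S$ runs over all sets of digits. The average of $\theta_{ij}$ is at most $2^{T+1}h^{-1/2}=o(1)$. We can therefore fix $i,j$ with $\pi_{ij}\geq c^2/64$ and $\theta_{ij}=o(1)$. We then fix non-empty sets $S,S'$ such that
\[
W_0=\{\tau_i=S,\ \tau'_j=S'\}
\]
has probability at least $4^{-T}c^2/64$.

Let $W_{l+1}$ consist of the edges of $W_l$ with two properties: each child of the $i$-cell with digit in $S$ meets $W_l$, and each child of the dual $j$-cell with digit in $S'$ meets $W_l$. Suppose that an edge of $W_l$ fails the first property, with cell $C$ and child $D$. Put $F=\{\tau'_j=S'\}$. Since $\tau_i=S$ throughout $C$, we have $F\cap D\subset W_0\setminus W_l$. Since $D$ is large,
\[
\PP(F\cap C)\leq T^2\,\PP(D)\PP(F\mid C)
\leq T^2\Bigl(\PP(F\cap D)+\PP(D)\bigl|\PP(F\mid C)-\PP(F\mid D)\bigr|\Bigr).
\]
Sum this over all such cells, with one child for each, and treat the second property in the same way. We obtain
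\[
\PP(W_l\setminus W_{l+1})\leq 2T^2\bigl(\PP(W_0\setminus W_l)+\theta_{ij}\bigr).
\]
By induction $\PP(W_0\setminus W_l)=o(1)$ for each fixed $l$, and so $W_s\neq\emptyset$.

From an edge of $W_{l+1}$ we can move to an edge of $W_l$ by keeping the column and the first $i$ digits of the row, and prescribing the next digit of the row in $S$. There is a corresponding move for columns. Assign distinct digits of $S$ to the rows of $\Pi$, and of $S'$ to its columns, in increasing order. Starting in $W_s$, use two moves to reach the digits of the first edge of $\Pi$, and one move for each further edge. All rows visited share their first $i$ digits, and all columns share their first $j$ digits. They are therefore distinct and ordered as in $\Pi$.
\end{proof}

\section{Geometric constructions relative to planar projections}\label{sec:geometry}

In this section every vertex carries a vector of $\R^5$, denoted by the same letter. We write $a$ for rows and $b$ for columns. In the application, rows are points and columns are halfspaces of $\R^4$ in homogeneous coordinates.

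\begin{defn}
Such a graph is \emph{faithful} if $\ip ab<0$ for every edge $ab$, and $\ip ab>0$ whenever $a$ and $b$ are the ends of a path of length $3$, $5$, $7$ or $9$.
\end{defn}

A faithful graph has no cycle of length at most $10$. So any walk of length at most $9$ in which consecutive edges are distinct is a path. In particular, short paths in a refinement are paths in the original graph.

Throughout this section we suppose that $H_0$ is thick and faithful, and we work towards a contradiction. A \emph{spare neighbour} of a vertex is a neighbour in $H_0$ along an edge that does not belong to the current refinement.

\subsection{Projecting the columns}

The inequalities above are strict, so we can perturb the vectors into general position. By Observation~\ref{obs:refine}(1), we may assume that the first coordinates of the rows have a common sign, and likewise the third coordinates of the columns. Change the signs of these coordinates in all vectors if necessary, and rescale each vector by a positive number. The vertices of $H_0$ then have the form
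\[
a=(1,t(a),*,*,*),\qquad b=(*,*,1,Y(b),Z(b)).
\]
Put $\bar b=(Y(b),Z(b))$. The functions $t$ and $Y$ are injective, and no three of the points $\bar b$ are collinear. For a row $a$, let $P_a$ be the convex hull of the points $\bar b$ of all its neighbours in $H_0$. We identify a vector $u=(0,0,u_3,u_4,u_5)$ with the affine function $u_3+u_4Y+u_5Z$, so that $\ip ub=u(\bar b)$.

Trim the columns by $Y$ and then the rows by $t$. After linear changes of coordinates that preserve the pairing, both windows are $(0,1)$. We write $[p,q]$ for the segment from $(0,p)$ to $(1,q)$, and we also regard it as an affine function on the unit interval. The trimmings provide the following data.
\begin{itemize}
\item Each row $a$ has two spare neighbours whose points lie on opposite sides of the strip $0\leq Y\leq1$. The segment joining them meets the strip in a segment $\sigma_a=[p(a),q(a)]\subset P_a$.
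\item Each column $b$ has spare neighbours with $t<0$ and with $t>1$. For $0\leq s\leq1$, let $c_b(s)$ be the convex combination of these two rows with second coordinate $s$.
\end{itemize}
By Observation~\ref{obs:refine}(1), and replacing $Z$ by $-Z$ if necessary, we may assume that
\begin{equation}\label{eqn:below}
\bar b\text{ lies strictly below }\sigma_a\text{ for every edge }ab.
\end{equation}
Call the resulting graph $H_1$.

\begin{lem}\label{lem:separate}
Let $a$ and $b$ be the ends of a path of length $3$ in $H_1$. The affine function
\[
u_{ab}=c_b(t(a))-a
\]
is negative at $\bar b$ and positive on $P_a$. In particular, $\bar b\notin P_a$.
\end{lem}

\begin{proof}
The first two coordinates of $u_{ab}$ vanish. We have $\ip{c_b(s)}{b}<0<\ip ab$, so $u_{ab}(\bar b)<0$. Any neighbour $b'$ of $a$ in $H_0$ is joined to each of the two rows defining $c_b$ by a path of length $3$ or $5$. Hence $\ip{c_b(s)}{b'}>0>\ip{a}{b'}$.
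\end{proof}

\subsection{Excluding crossing segments}

We next show that the segments of the neighbours of a column cannot cross sharply near its point.

\begin{prop}\label{prop:tangent}
We may assume that each column $b$ has a segment $\lambda_b$ that passes strictly above $\bar b$ and satisfies $\lambda_b\leq\sigma_a$ for all neighbours $a$ of $b$.
\end{prop}

\begin{proof}
For an edge $ab$, consider those $s$ for which the line through $(0,s)$ and $\bar b$ passes strictly below both ends of $\sigma_a$. By \eqref{eqn:below}, they form a non-empty open interval with right end $p(a)$. Among any $d$ intervals there are $\sqrt d$ with a common point or $\sqrt d$ that are pairwise disjoint. So $d$ intervals can be divided into $O(\sqrt d)$ groups of these two kinds. Split the columns accordingly. By Observation~\ref{obs:refine}, we may assume that all columns are of the same kind.

If the intervals of each column $b$ share a point $s$, raise the line through $(0,s)$ and $\bar b$ slightly to obtain $\lambda_b$. It remains to show that the other kind is impossible. In that case, any two neighbours $a,a'$ of a column $b$ have different values of $p$, and
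\begin{equation}\label{eqn:cross}
p(a)<p(a')\ \Longrightarrow\ \bar b\text{ lies on or above }[p(a),q(a')].
\end{equation}
With \eqref{eqn:below}, this shows that $q$ strictly decreases as $p$ increases along the neighbourhood of $b$. By Observation~\ref{obs:refine}(3), we may assume that $t$ is monotone in $p$ along each of these neighbourhoods. Call this graph $H_2$.

\emph{Step 1: common boxes.} We claim that there are a thick subgraph of $H_2$ and numbers $\alpha_0<\dots<\alpha_8$ and $\beta_0>\dots>\beta_8$ with the following properties. Say that a row has \emph{type} $j$ if
\[
\alpha_{j-1}<p<\alpha_j\quad\text{and}\quad\beta_j<q<\beta_{j-1}.
\]
Then every row of the subgraph has type $3$, and every column of the subgraph has two neighbours in $H_2$ of each type $j\neq3$, for $1\leq j\leq8$.

To see this, start with an open box that contains all the pairs $(p,q)$. Trim the rows three times by $p$ and then once by $q$. The last two windows form a smaller box. The first two trimmings give each surviving column two neighbours in the old box whose values of $p$ exceed the new box. Their values of $q$ are smaller than that of the low neighbour supplied by the fourth trimming, so they lie below the new box. In the same way there are two neighbours beyond the opposite corner. Five such rounds give eleven boxes along a diagonal. We keep the middle one, the two before it and the five after it, which proves the claim.

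By \eqref{eqn:below} and \eqref{eqn:cross}, the point of every surviving column lies
\begin{equation}\label{eqn:lanes}
\begin{aligned}
&\text{strictly above }[\alpha_1,\beta_2],\ [\alpha_3,\beta_4]\text{ and }[\alpha_6,\beta_7],\\
&\text{strictly below }[\alpha_3,\beta_2]\text{ and }[\alpha_6,\beta_5].
\end{aligned}
\end{equation}
Let $L_b=[\alpha_3,\varphi(b)]$ and $R_b=[\psi(b),\beta_2]$ be the segments through $\bar b$ with the indicated ends. After a small change of $\alpha_3$ and $\beta_2$, both $\varphi$ and $\psi$ separate distinct points $\bar b$. By Observation~\ref{obs:refine}(3), there are two cases.

\emph{Step 2: $\psi$ increases with $\varphi$ on the neighbourhood of every row.} Trim the columns by $\varphi$ and then by $\psi$. For a surviving row $a$, let $b_a$ be its neighbour below the first window. By monotonicity, $\psi(b_a)$ also lies below the second window. So the point of every surviving column lies above both $L_{b_a}$ and $R_{b_a}$. Since $p(a)<\alpha_3$ and $q(a)<\beta_2$, it lies above the broken line through $(0,p(a))$, $\bar b_a$ and $(1,q(a))$. If it also lies below $\sigma_a$, then it belongs to $P_a$.

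A thick graph eventually has a subgraph of minimum degree at least $2$. In it, choose a path $b,a_0,b',a$ with $\varphi(b)<\varphi(b')$. Then $\bar b$ lies below both $L_{b'}$ and $R_{b'}$. The segment $R_{b'}$ is above $\sigma_a$ at $Y=1$ and below it at $\bar b'$, so it is below $\sigma_a$ to the left of $\bar b'$. Similarly, $L_{b'}$ is below $\sigma_a$ to the right of $\bar b'$. Thus $\bar b$ lies below $\sigma_a$ and so $\bar b\in P_a$, contrary to Lemma~\ref{lem:separate}.

\emph{Step 3: $\psi$ decreases with $\varphi$ on the neighbourhood of every row.} Choose a row with neighbours $b^-,b,b^+$, in increasing order of $\varphi$. By \eqref{eqn:lanes}, $L_b$ is above $R_b$ to the left of $\bar b$ and below it to the right. Now $\bar b^-$ is below $L_b$ and above $R_b$, so it is to the left of $\bar b$. Likewise $\bar b^+$ is above $L_b$, below $R_b$, and to the right of $\bar b$.

Let $a_1,a_5,a_8$ be neighbours of $b$ in $H_2$ of types $1,5,8$. Each is joined to $b^-$ and $b^+$ by paths of length $3$, so Lemma~\ref{lem:separate} applies to all six pairs.

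Let $a$ be $a_5$ or $a_8$. Since $p(a)>\alpha_3$, the segment $L_b$ is below $\sigma_a$ to the left of $\bar b$. So $\bar b^-$ is below $\sigma_a$. By \eqref{eqn:lanes} we have $\varphi(b)>\beta_4>q(a)$, so $\bar b^+$ is above the segment from $\bar b$ to $(1,q(a))$. As $\bar b^+\notin P_a$, it is above $\sigma_a$. For $a_1$ we have $q(a_1)>\beta_2$ and $\psi(b)>\alpha_1>p(a_1)$. The mirror image of the argument shows that $\bar b^+$ is below $\sigma_{a_1}$ and $\bar b^-$ is above it.

Consider the point $\kappa=(0,\alpha_6)$. It lies above $\sigma_{a_1}$ and $\sigma_{a_5}$, and below $\sigma_{a_8}$. Let $a\in\{a_1,a_5,a_8\}$ and $b'\in\{b^-,b^+\}$. If $\bar b'$ and $\kappa$ are on opposite sides of $\sigma_a$, then the segment between them meets $\sigma_a$, and Lemma~\ref{lem:separate} gives $u_{ab'}(\kappa)>0$. If they are on the same side, then $\bar b'$ lies in the triangle spanned by $\kappa$ and $\sigma_a$. Indeed, for $a_1$ and $a_5$ it is below $[\alpha_6,\beta_5]\leq[\alpha_6,q(a)]$, and for $a_8$ it is above $[\alpha_6,\beta_7]\geq[\alpha_6,q(a)]$. In this case the lemma gives $u_{ab'}(\kappa)<0$. Consequently
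\[
u_{ab^-}(\kappa)-u_{ab^+}(\kappa)=\bigl(c_{b^-}(t(a))-c_{b^+}(t(a))\bigr)(\kappa)
\]
is negative for $a_1$, positive for $a_5$ and negative for $a_8$. But the right side is an affine function of $t(a)$, and $t(a_5)$ lies between $t(a_1)$ and $t(a_8)$. This is a contradiction.
\end{proof}

\subsection{Obtaining convex position}

The following lemma finds a point common to all the sets $P_a$. We will use it once for each class of vertices.

\begin{lem}\label{lem:stab}
In a thick graph, suppose that each vertex $u$ of one class carries a point $\bar u\in(0,1)\times\R$ and a segment $\lambda_u$ strictly above $\bar u$. Suppose that each vertex $w$ of the other class carries a segment $\sigma_w$, that the points of its neighbours have distinct abscissae, and that $\lambda_u\leq\sigma_w$ for every edge $uw$. Then we may assume that there are a segment $\lambda$ and a point $o\in\lambda$ such that
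\begin{enumerate}
\item every point $\bar u$ lies strictly below $\lambda$;
\item for every $w$, the point $o$ lies in the convex hull of $\sigma_w$ and the points of two spare neighbours of $w$.
\end{enumerate}
\end{lem}

\begin{proof}
Store all the numbers $\lambda_u(0)$ and $\sigma_w(0)$ in a balanced binary search tree. For an edge $uw$, the lowest common ancestor of $\lambda_u(0)$ and $\sigma_w(0)$ lies between them. Do the same at $1$, and label the edge by the resulting pair of numbers. Each vertex meets polylogarithmically many labels. So we may assume that one segment $\lambda$ satisfies $\lambda_u\leq\lambda\leq\sigma_w$ for all edges, which gives (1).

Trim the vertices $u$ by abscissa, and take $o\in\lambda$ with abscissa in the window. Then $o$ is on or below $\sigma_w$. It is also above the segment joining the points of the two neighbours of $w$ supplied by the trimming. This gives (2).
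\end{proof}

\begin{prop}\label{prop:convex}
After a linear change of coordinates that preserves the pairing, and a positive rescaling of each vector, we may assume that
\[
a=(1,\xi(a),\zeta(a),*,*),\qquad b=(*,*,\zeta(b),1,\xi(b)),
\]
and that the following holds for every path of length at most $8$. The points $(\xi,\zeta)$ of its rows are distinct and lie on the graph of a strictly convex function, and the same is true of its columns.
\end{prop}

\begin{proof}
By Proposition~\ref{prop:tangent}, Lemma~\ref{lem:stab} applies to the points $\bar b$. It gives $\lambda$ and $o=(o_1,o_2)$. For each row $a$, some convex combination of its spare neighbours then has the form
\[
\ell_a=(*,*,1,o_1,o_2).
\]
Define the linear form $z(x)=x_3+o_1x_4+o_2x_5$. For vectors $x$ with $x_1=1$ we can write $\ip{x}{\ell_a}=z(x)-\lambda_a(x_2)$, with $\lambda_a$ affine.

Since $\ip{a}{\ell_a}<0$, the point $\bar a=(t(a),z(a))$ is strictly below $\lambda_a$. If $ab$ is an edge, each spare neighbour of $a$ is joined to each spare neighbour of $b$ by a path of length $3$. Hence $\ip{c_b(s)}{\ell_a}>0$, that is, $\lambda_a$ lies below the segment $s\mapsto z(c_b(s))$. So Lemma~\ref{lem:stab} also applies to the points $\bar a$, and gives $\lambda'$ and $o'=(o'_1,o'_2)$. For each column $b$, some convex combination $m_b$ of its spare neighbours then satisfies
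\begin{equation}\label{eqn:centre}
(x_1,x_2,z(x))=(1,o'_1,o'_2).
\end{equation}

We now choose a basis $f_1,\dots,f_5$ of $\R^5$. Let $f_4$ and $f_5$ be the affine functions $\lambda(Y)-Z$ and $Y-o_1$. They span the space $K=\{x:x_1=x_2=z(x)=0\}$. Let $f_3$ be any solution of \eqref{eqn:centre}, so that $m_b\in f_3+K$ for every $b$. Let $g_1$ and $g_2$ be the linear forms that equal $\lambda'(x_2)-z(x)$ and $x_2-o'_1$ when $x_1=1$. They are independent and vanish on $f_3,f_4,f_5$. Choose $f_1,f_2$ dual to $g_1,g_2$.

Write the rows in this basis, and describe each column by its inner products with the basis vectors. By Lemma~\ref{lem:stab}(1) we have $g_1(a)>0$ and $\ip{f_4}{b}>0$. Dividing by these numbers gives the stated form.

Each $\ell_a$ is orthogonal to $K$. Taking an edge $ab$ and using paths of length $3$ again, we find $\ip{f_3}{\ell_a}=\ip{m_b}{\ell_a}>0$. Thus $\ip{a'}{\ell_a}$ is a positive multiple of $\zeta(a')$ plus an affine function of $\xi(a')$. It is negative for $a'=a$. By faithfulness, it is positive for the other rows $a'$ of any path of length at most $8$ through $a$. Similarly, $\ip{m_b}{b'}$ is $\zeta(b')$ plus an affine function of $\xi(b')$. It is negative for $b'=b$ and positive for the other columns of such a path through $b$.

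In each class, every point therefore lies strictly below a line that has all the other points strictly above it. This is the required convexity.
\end{proof}

\subsection{A forbidden path}

We can now finish the argument. The path below plays the role that the five-pair lemma plays in \cite{CMD26}, but it involves only the order of the vertices.

\begin{thm}\label{thm:sparse}
For every $\delta>0$, faithful graphs satisfy $e(H)=O(v(H)^{1+\delta})$.
\end{thm}

\begin{proof}
Otherwise there is a thick sequence $H_0$ of faithful graphs. Refine it as in Proposition~\ref{prop:convex} and order both classes by $\xi$, breaking ties arbitrarily. By Proposition~\ref{prop:path}, there are rows $a_1<\dots<a_4$ and columns $b_1<\dots<b_5$ that form the path
\[
b_4,\ a_3,\ b_2,\ a_1,\ b_5,\ a_4,\ b_1,\ a_2,\ b_3.
\]
By Proposition~\ref{prop:convex}, there are no ties among them. By faithfulness, the matrix $\ip{a_i}{b_j}$ has the signs
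\[
\begin{pmatrix}
+&-&+&+&-\\
-&+&-&+&+\\
+&-&+&-&+\\
-&+&+&+&-
\end{pmatrix}.
\]

For $1<i<j$ there are $\mu,\nu>0$ such that
\[
A_{ij}=a_1-\mu a_i+\nu a_j=(0,0,h_{ij},*,*).
\]
Here $h_{ij}$ is the height of the point $(\xi,\zeta)$ of $a_1$ above the line through the points of $a_i$ and $a_j$. In the same way, define $B_{ij}=(*,*,h'_{ij},0,0)$ from $b_1,b_i,b_j$. Convexity gives $0<h_{23}<h_{34}$ and $0<h'_{23}<h'_{45}$. Therefore
\begin{equation}\label{eqn:heights}
\ip{A_{23}}{B_{23}}=h_{23}h'_{23}<h_{34}h'_{45}=\ip{A_{34}}{B_{45}}.
\end{equation}

Expand each side into nine terms. Both sides contain the term $\ip{a_1}{b_1}$. The left side uses rows $1,2,3$ and columns $1,2,3$ of the matrix, and its other eight terms are positive. The right side uses rows $1,3,4$ and columns $1,4,5$, and its other eight terms are negative. This contradicts \eqref{eqn:heights}.
\end{proof}

\section{Finding nearest neighbours using covering sets}\label{sec:search}

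In this section we turn Theorem~\ref{thm:sparse} into a data structure. Let $A$ be a finite family of points of $\R^4$, with repetitions allowed. A \emph{range} is the part of $A$ that lies in an open halfspace. There are $O(|A|^4)$ distinct ranges.

\subsection{Covering the ranges}

We first show that parts of ranges must overlap heavily when their total size is large.

\begin{lem}\label{lem:overlap}
Let $\eta>0$, let $N$ be large in terms of $\eta$, and put $\gamma=N^{-\eta}$. Let $M\geq1$ and $|A|\leq N$, and let $\B$ be a family of at most $N$ ranges. For each $b\in\B$ let $R_b\subset b$. Suppose that, whenever $R_b\neq\emptyset$, we have $|R_b|\geq1/\gamma$ and at most $M$ members of $\B$ contain $\gamma|R_b|$ or more points of $R_b$. Then
\[
\sum_{b\in\B}|R_b|\leq 2|A|M/\gamma.
\]
\end{lem}

\begin{proof}
Join each $b$ to the points of $R_b$, and suppose that this graph has $E>2|A|M/\gamma$ edges. Call a point \emph{heavy} if its degree is at least $M/\gamma$. At least $E/2$ edges meet heavy points. Put $D=N^{\eta/10}$. Give each vertex $u$ that is a heavy point or a non-isolated range $\lceil\deg u/D\rceil$ copies. These degrees are at least $D$, so there are at most $4E/D$ copies. Attach each edge at a heavy point to a uniformly random copy of each of its ends, all choices being independent.

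Call a path in the new graph \emph{bad} if it has length $l\in\{3,5,7,9\}$ and the point at one end belongs to the range at the other. A bad path comes from a walk $u_0,\dots,u_l$ with distinct edges, where $u_0$ is a range, $u_1$ is heavy and $u_l\in u_0$. A given walk of this kind becomes a path with probability at most
\[
\prod_{i=1}^{l-1}\frac{D}{\deg u_i}=D^{l-1}E\cdot\omega(u_0,\dots,u_l).
\]
Here $\omega$ is the law of the simple random walk that starts along a uniformly random edge, from its range to its point.

Under $\omega$, and given $u_1,\dots,u_{l-1}$, the range $u_0$ is a uniform neighbour of $u_1$, and $u_l$ is an independent uniform point of $R_{u_{l-1}}$. If $u_1$ is heavy, then $u_0$ contains a fraction $\gamma$ or more of $R_{u_{l-1}}$ with probability at most $\gamma$. Otherwise $u_0$ contains $u_l$ with probability at most $\gamma$. So the expected number of bad paths is at most $8\gamma D^8E=o(E)$.

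Fix an outcome with at most this many bad paths, and delete an edge from each. At least $E/3$ edges remain, on at most $4E/D$ vertices. Give a point $a$ the vector $(a,1)$. Give a range the coefficients of an affine function that is negative on it and positive on the rest of $A$. The graph is then faithful. It has at most $4N^2$ vertices and $e/v\geq N^{\eta/10}/12$, which contradicts Theorem~\ref{thm:sparse} with $\delta=\eta/40$.
\end{proof}

\begin{prop}\label{prop:cover}
Let $\delta>0$, let $m$ be large in terms of $\delta$, and let $|A|\leq m$. For every set $\B$ of ranges there is a family $\A$ of subsets of $A$ such that
\begin{enumerate}
\item each member of $\A$ is contained in a member of $\B$;
\item each point of $A$ lies in at most $m^\delta$ members of $\A$;
\item each member of $\B$ is covered by at most $m^\delta$ members of $\A$.
\end{enumerate}
\end{prop}

\begin{proof}
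Put $N=m^5$, so that $|\B|\leq N$, and put
\[
c=\delta/4,\quad J=\lceil5/c\rceil+1,\quad M=m^{2c},\quad\gamma=m^{-c/(2J)},\quad\Lambda=\lceil\gamma^{-1}\ln m\rceil+1.
\]
A range is \emph{useful} for a non-empty set $R$ if it contains at least $\gamma|R|$ points of $R$. Call $R$ \emph{popular} if more than $M$ members of $\B$ are useful for it.

There are at most $(N+1)^{\Lambda+1}$ sets of the form $b\setminus(b_1\cup\dots\cup b_l)$ with $b,b_i\in\B$ and $0\leq l\leq\Lambda$. Greedily choose $\B'\subset\B$ that contains a useful range for each popular set of this form. If $|\B|\leq M$, then $\B'=\emptyset$. Otherwise each choice serves at least a fraction $M/|\B|$ of the sets not yet served, so
\[
|\B'|=O(|\B|M^{-1}\Lambda\log N)\leq|\B|m^{-c}.
\]

Starting from a range $b\in\B$, remove a useful member of $\B'$ for as long as the remainder is popular. This takes at most $\Lambda$ steps. If fewer than $1/\gamma$ points remain, cover them by singletons and put $R_b=\emptyset$. Otherwise let $R_b$ be the remainder. By Lemma~\ref{lem:overlap}, the sets $R_b$ have total size at most $2|A|M/\gamma$.

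Repeat this with $\B'$ in place of $\B$. After $J$ rounds no range is left. The singletons and the sets $R_b$ from all rounds satisfy (1), and their total size is at most $|A|(1+2JM/\gamma)\leq|A|m^{3c}$. Each original range is covered by at most $(2\Lambda)^J\leq m^c$ of them.

At least half of the points lie in at most $2m^{3c}$ of these sets. Restrict the sets to those points and put them in $\A$. Then start again with the other points, the restrictions of the ranges to them, and the same $m$. After at most $1+\log_2m$ repetitions no point is left, and (2) and (3) hold.
\end{proof}

\subsection{Building the search tree}

We use the partition theorem of Matou\v{s}ek \cite{Matousek92a} in the following form. There is an absolute constant $C$ such that, for fixed $r\geq2$, any $n\geq2r$ points of $\R^4$ can be divided in $O(n)$ time into at most $r$ classes of sizes between $\lceil n/r\rceil$ and $2\lceil n/r\rceil$. Each class lies in a relatively open simplex, and every hyperplane crosses at most $Cr^{3/4}$ of the simplices. Here a hyperplane \emph{crosses} a set if it meets the set without containing it.

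Intersecting the closure of the $j$-th simplex with a bounding box gives a polytope $Q_j$ that contains the $j$-th class. We take $C$ large enough that each $Q_j$ has at most $C$ vertices. Our treatment of deletions, by rebuilding subtrees, follows \cite{AM95}.

\begin{thm}\label{thm:search}
For every $\delta>0$, a set of $n$ points in $\R^4$ can be stored, using $O(n^{1+\delta})$ time and space, so that a point minimising any given linear function is found in $O(n^\delta)$ time. Points can be inserted and deleted in $O(n^\delta)$ amortised time.

The same bounds hold for halfspace emptiness queries in $\R^4$, and for exact nearest and farthest neighbour queries in $\R^3$.
\end{thm}

\begin{proof}
Fix a constant $r$ that is large in terms of $\delta$. A set of fewer than $2r$ points is stored as a leaf. A larger set, of size $n$, is partitioned as above. Let $A$ be the family of all vertices of all the $Q_j$, and let $m=Cr$. Let $\B$ consist of the ranges that contain vertices of at most $Cr^{3/4}$ of the polytopes.

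Since $m$ is constant, exhaustive search finds the family $\A$ of Proposition~\ref{prop:cover}, together with a cover of each member of $\B$, in constant time. For each non-empty member of $\A$, create a child that recursively stores all classes whose polytopes have a vertex in that member. A child has at most $4Cnr^{-1/4}\leq nr^{-1/5}$ points, and each point goes to at most $Cm^\delta\leq r^{2\delta}$ children. The depth is thus at most $5\log_rn$, and each point is stored at $O(n^{10\delta})$ nodes. The time and space used are $O(n^{1+10\delta})$.

To minimise a linear function $f$ at a node, compute
\[
\tau=\min_j\max_{Q_j}f,
\]
attained at $j_0$, say. Every $Q_j$ has a vertex with $f\geq\tau$. If $Q_j$ also has a vertex with $f<\tau$, then its simplex is crossed by the hyperplane $f=\tau'$, where $\tau'$ is slightly less than $\tau$. So the range $\{f<\tau\}$ belongs to $\B$. Search the children in its cover, and return the best of their answers and one arbitrary point of class $j_0$.

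If the minimum is less than $\tau$, then a minimiser lies in one of these children. Otherwise the point of class $j_0$ is a minimiser, since its value is at most $\tau$. The search visits $O(n^{10\delta})$ nodes and spends constant time at each.

To delete a point, remove it from every node that stores it. When a node built on $n'$ points has lost $\lceil n'/r\rceil$ of them, rebuild its subtree. Then no class is empty during a search, and the bounds on depth and multiplicity persist. A rebuilding costs $O(n^{10\delta})$ for each of the deletions that caused it, so the amortised cost of a deletion is $O(n^{20\delta})$.

A minimum over a union is the least of the minima over its parts. Insertions are therefore handled by the logarithmic method \cite{BS80}, with a global rebuilding whenever half of the points have been deleted. This costs a factor $O(\log n)$. Replacing $\delta$ by $\delta/21$ proves the first assertion.

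A halfspace is empty exactly when it misses a minimiser of its defining function. For neighbours in $\R^3$, store $p$ as $(p,|p|^2)$. The quantity $|p-q|^2-|q|^2$ is a linear function of this point.
\end{proof}

\section{Reconstructing \texorpdfstring{$\HDBS^*$}{HDBSCAN*} using nearest neighbours}

In this section we maintain a sparse subgraph $\F$ of $G(X,\rho)$ that has the same components at every scale. The construction adapts to $\rho$ the reduction of Euclidean spanning trees to closest pairs from \cite{AESW91,Eppstein95}.

Cover $\R^3\setminus\{0\}$ by a constant number of open simplicial cones of angular diameter less than $\pi/3$. For such a cone $\Gamma$, the condition $q-p\in\Gamma$ says that $q$ exceeds $p$ in three linear coordinates. A three-level range tree therefore gives pairs $(U,V)$ of subsets of $X$ such that
\begin{itemize}
\item for each pair there is a point $o$ with $U\subset o-\Gamma$ and $V\subset o+\Gamma$;
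\item whenever $q-p\in\Gamma$, some pair has $p\in U$ and $q\in V$;
\item each point belongs to $O(\log^3n)$ pairs.
\end{itemize}
With weight-balanced trees and partial rebuilding, an update of $X$ causes an amortised polylogarithmic number of insertions into and deletions from these sets, as in \cite{Eppstein95}.

\begin{defn}
For each $p\in X$ keep a list of $k$ nearest neighbours, with ties broken arbitrarily. The graph $\F$ joins each point to the members of its list. For each cone and each pair $(U,V)$ of non-empty sets, it also contains one edge of $U\times V$ on which $\rho$ is least. All edges have weight $\rho$.
\end{defn}

\begin{lem}\label{lem:components}
For every $\epsilon\geq0$, the graphs $\F_\epsilon$ and $G(X,\rho)_\epsilon$ have the same connected components.
\end{lem}

\begin{proof}
We show, by induction on $|p-q|$, that distinct points $p,q$ are connected in $\F_{\rho(p,q)}$. If $|p-q|$ is less than $\core_k(p)$ or $\core_k(q)$, then one point is on the list of the other.

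Otherwise $\rho(p,q)=|p-q|$. Take a pair with $p\in U$ and $q\in V$, with apex $o$, and let $p'q'$ be its edge in $\F$. Then $|p'-q'|\leq\rho(p',q')\leq|p-q|$. The bound on the angle gives
\[
|p-p'|\leq\max\{|p-o|,|p'-o|\}<\max\{|p-q|,|p'-q'|\}=|p-q|.
\]
Both $\core_k(p)$ and $\core_k(p')$ are at most $|p-q|$. So either $p=p'$, or $\rho(p,p')\leq\rho(p,q)$ and the two points are connected in $\F_{\rho(p,q)}$ by induction. The same holds for $q$ and $q'$, and the edge $p'q'$ completes the path.
\end{proof}

\begin{obs}\label{obs:reverse}
For any $q\in\R^3$, only $O(k)$ points $p\in X\setminus\{q\}$ satisfy $|p-q|\leq\core_k(p)$.
\end{obs}

\begin{proof}
Among such points in one cone $q+\Gamma$, let $p$ be farthest from $q$. The others are at distance less than $|p-q|\leq\core_k(p)$ from $p$, so there are fewer than $k$ of them.
\end{proof}

We need two published results. Suppose that, for a symmetric function $w$, the minimiser of $w(p,\cdot)$ over a changing set can be found for any $p$ with amortised time $T(n)$ per query or update. Eppstein \cite{Eppstein95} shows that the minimiser of $w$ on $U\times V$ can then be maintained in $O(T(n)\log^2n)$ amortised time per update of $U$ or $V$. Holm, de Lichtenberg and Thorup \cite{HLT01} maintain a minimum spanning forest of a graph in $O(\log^4n)$ amortised time per edge update. Both results are deterministic.

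\begin{thm}\label{thm:hdbscan}
Let $\delta>0$, and let $X\subset\R^3$ be a changing set with $k<|X|\leq n$. A minimum spanning tree of $G(X,\rho)$ can be built in $O(kn^{1+\delta})$ time, and maintained in $O(k^2n^\delta)$ amortised time per insertion or deletion. Given distinct $p,q\in X$ and any $\epsilon$, one can decide in $O(\log n)$ time whether $p$ and $q$ share a $\DBS^*$ cluster at scale $\epsilon$.
\end{thm}

\begin{proof}
We absorb logarithmic factors by decreasing $\delta$. Store $X$ as in Theorem~\ref{thm:search}. A list is computed in $O(kn^\delta)$ amortised time by repeatedly finding and deleting a nearest neighbour, and then reinserting the deleted points.

Store also the points $(p,|p|^2-\core_k(p)^2)\in\R^4$. For a given $q$, minimising $|p-q|^2-\core_k(p)^2$ is a linear query on them. So the $O(k)$ points of Observation~\ref{obs:reverse} can be listed in the same way. When $q$ is inserted or deleted, the lists of all other points of $X\setminus\{q\}$ remain valid. We recompute the affected lists and values of $\core_k$ in $O(k^2n^\delta)$ time. By Observation~\ref{obs:reverse}, each point is on $O(k)$ lists. Hence $O(k^2)$ list edges of $\F$ appear, disappear or change weight.

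For the pairs $(U,V)$, regard $\core_k(q)$ as a weight attached to $q$, and treat a change of weight as a deletion followed by an insertion. To minimise $\rho(p,\cdot)$ over a set, it suffices to minimise $\max\{\core_k(q),|p-q|\}$. Keep the set in a weight-balanced tree ordered by $\core_k$, with a nearest neighbour structure at each node. Then the distance $d(s)$ from $p$ to the points of weight at most $s$ takes $O(\log n)$ searches. Since $d$ is non-increasing, binary search over the weights minimises $\max\{s,d(s)\}$.

Eppstein's theorem thus applies with $T(n)=O(n^\delta)$. An update of $X$ changes $O(k)$ weights, so the edges of all pairs are maintained in $O(kn^\delta)$ amortised time.

Finally, maintain a minimum spanning tree of $\F$ by \cite{HLT01}. By Lemma~\ref{lem:components}, it is a minimum spanning tree of $G(X,\rho)$. The initial construction computes each list once and inserts each point once into each of its pairs, which takes $O(kn^{1+\delta})$ time. Two points share a cluster at scale $\epsilon$ exactly when the heaviest edge on the tree path between them has weight at most $\epsilon$. A dynamic tree \cite{ST83} finds this edge in $O(\log n)$ time.
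\end{proof}

\section{Example: the faces of a four-dimensional polytope}\label{sec:polytopes}

In this section we apply Lemma~\ref{lem:overlap} to two counting problems. Consider $N$ points and halfspaces whose incidence graph contains no complete bipartite graph $K_{s,s}$. For fixed $s$, Chan and Har-Peled \cite{CH23} bound the number of incidences by $O(N)$ in $\R^3$ and by $O(N^{4/3})$ in $\R^4$.

\begin{cor}\label{cor:incidences}
Fix $s$ and $\delta>0$. If the incidence graph of at most $N$ points and at most $N$ halfspaces in $\R^4$ contains no $K_{s,s}$, then it has $O(N^{1+\delta})$ edges.
\end{cor}

\begin{proof}
Put $\gamma=N^{-\delta/(s+1)}$. Let $R_b=b$ if the range $b$ has at least $2s/\gamma$ points, and let $R_b=\emptyset$ otherwise. A range that contains $\gamma|R_b|$ points of a non-empty $R_b$ contains at least a fraction $(\gamma/2)^s$ of its subsets of size $s$. Each such subset lies in fewer than $s$ ranges. So Lemma~\ref{lem:overlap} applies with $M=s(2/\gamma)^s$, and there are at most $2NM/\gamma+2sN/\gamma=O(N^{1+\delta})$ incidences.
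\end{proof}

The \emph{fatness} of a $4$-polytope is the number of its edges and $2$-faces divided by the number $N$ of its vertices and facets \cite{EKZ03}. The incidence bound of Edelsbrunner and Sharir \cite{ES90} limits it to $O(N^{1/3})$.

\begin{cor}
For every $\delta>0$, a convex $4$-polytope with $N$ vertices and facets has $O(N^{1+\delta})$ faces, and so has fatness $O(N^\delta)$.
\end{cor}

\begin{proof}
For each facet, choose an open halfspace that contains exactly the vertices of that facet. Three facets share at most two vertices, so Corollary~\ref{cor:incidences} applies with $s=3$. By Euler's formula, a facet with $j$ vertices has fewer than $3j$ edges and fewer than $2j$ faces of dimension $2$. Now sum over the facets.
\end{proof}

\subsection{Final remarks}

Our constants grow very quickly as $\delta$ decreases, mainly because of Proposition~\ref{prop:path} and the exhaustive search at each node. The algorithms are not meant for implementation as they stand. For the Euclidean minimum spanning tree of a fixed set, the randomised bound of \cite{CMD26} is sharper than our deterministic one. We do not know whether the factor $n^\delta$ in Theorems~\ref{thm:search} and~\ref{thm:hdbscan} can be replaced by a power of $\log n$.

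\end{document}
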